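\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\tri}{\mathrm{tri}}

\title{\textbf{Bayesian DAG Structure Learning without Strong Faithfulness: Approximate Recovery with Unknown Ordering under Random Edge Weights and Scale-Mixture Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning a directed acyclic graph (DAG) with unknown ordering usually rest on strong faithfulness, or on a $\beta$-min condition imposed on every ordering. We prove that neither is needed to recover almost all of the graph when the edge weights are random. Let the DAG have $p$ nodes and $s\gtrsim p$ edges, and either a diverging average degree or uniformly integrable degrees. Let the weights be $\beta$ times independent symmetric variables with bounded densities and exponential tails, and let the precision matrix have bounded spectrum with probability tending to one. For $n$ at most polynomial in $p$ and any scale mixture of normal errors, the posterior under a sparsity prior misclassifies, with high probability, at most $\varepsilon s$ adjacencies and $\varepsilon s/\beta^2$ unshielded triples once $n\ge C_\varepsilon\beta^{-2}\log p$. On regular graphs of degree at most $p^{1-\delta}$, this order of sample size is necessary even if the ordering is known. The main step concerns graphs of diverging average degree: all $p!$ Cholesky factors simultaneously keep almost every true edge at order $\beta$. This holds even when a constant fraction of the edges can each be nearly cancelled by some conditioning set. We do not claim exact recovery or efficient sampling.
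\end{abstract}

% ============================================================
\section{Introduction}\label{sec:intro}

A linear DAG model with unknown ordering has one Cholesky factorisation for each permutation of its variables. Structure learning searches among them for a sparse one. The search is useful only if a sparse factor that fits the data must resemble the true graph, and this can fail when the effects of different paths cancel.

\citet{nazari2026bayesian} study this problem with a horseshoe prior on the Cholesky factor, scale-mixture errors and $p/n\to c\in(0,\infty)$. They state that a sparse skeleton is selected consistently under a bounded spectrum and a lower bound on the true edge weights, with threshold of order $\sqrt{(\log p)/n}$. Their introduction mentions a faithfulness bound, but none appears among the assumptions of the theorem. Some such ingredient is unavoidable. With standard normal errors, the triangle
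\[
x_1=\epsilon_1,\qquad x_2=x_1+\epsilon_2,\qquad x_3=x_2-x_1+\epsilon_3
\]
has the same law as a model on $1\to2\leftarrow3$, and both models have weights of order one.

The usual reply is that exact cancellation has probability zero under a continuous prior. That reply says little in high dimensions, because a finite sample cannot distinguish exact cancellation from near cancellation, and each edge has $2^{p-2}$ conditioning sets in which to be nearly cancelled. The question is therefore quantitative. For weights drawn at random, can the graph be learned at the signal level $\sqrt{(\log p)/n}$ that suffices when the ordering is known? We show that almost all of it can, for a wide class of graphs.

\subsection{Related studies}\label{sec:litreview}

Faithfulness holds for almost all weights \citep{spirtes2000causation}. The high-dimensional theory of the PC algorithm \citep{kalisch2007estimating} needs strong faithfulness, a uniform lower bound on nonzero partial correlations. \citet{uhler2013geometry} showed that random weights violate this condition with large probability. As summarised by \citet[Section 4.3.2]{vandegeer2013}, it limits the dimension to $p=o(\sqrt{n/\log n})$ even on bounded-degree trees, and to $p=o(\log n)$ on some bipartite graphs. \citet{lin2014hypersurfaces} study the volume of the nearly unfaithful weights for a fixed graph.

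For score-based methods, \citet{raskutti2018learning} showed that the sparsest Cholesky factor identifies the equivalence class under a condition weaker than faithfulness. The closest high-dimensional work is \citet{vandegeer2013}. Under a $\beta$-min condition on the Cholesky factor of \emph{every} permutation, their penalised likelihood estimator converges to some representation of the true law with the right order of edges. To recover the edges they need a lower bound of order $s\sqrt{(\log p)/n}$ on the weights of all representations. Conditions over all orderings also appear in \citet{aragam2015learning} and in the Bayesian theory of \citet{zhou2023complexity}.

Other results avoid the difficulty by assuming a known ordering \citep{cao2019posterior,nazari2026nonparanormal} or equal error variances \citep{gao2022optimal}.

\subsection{The gap and our contributions}\label{sec:gap}

To our knowledge, the following three gaps are open.
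\begin{itemize}
\item[(G1)] No quantitative form of faithfulness is known to hold for random weights on general graphs of growing degree.
\item[(G2)] It is not known whether a sparse DAG that is close to the truth in Frobenius norm typically has nearly the true structure.
\item[(G3)] For unknown ordering and unequal variances, no general guarantee reaches the known-ordering sample size without assuming that near cancellations are absent.
\end{itemize}

We address them for independent symmetric weights of a common scale $\beta$, with bounded densities and exponential tails after rescaling, and for a bounded spectrum. The precise conditions are in Section~\ref{sec:assumptions}.

\begin{enumerate}
\item The partial correlation of an edge given a fixed set is below $\eta\beta$ with probability $O(\eta^{1/6})+o(1)$. The constant does not depend on the graph, the set or the dimension (Lemma~\ref{lem:single}).

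\item If the average degree diverges, however slowly, then with probability tending to one every ordering keeps almost every edge at order $\beta$ (Theorem~\ref{thm:bulk}). We call this property \emph{bulk faithfulness}.

\item Suppose that $s\gtrsim p$, and that the average degree diverges or the degrees are uniformly integrable. Then every well-conditioned DAG model with at most $2s$ edges and squared Frobenius error $o(s\beta^2)$ contains almost all of the true skeleton, with high probability (Theorem~\ref{thm:stable}).

\item For the same graphs and polynomial $n$, a sparse posterior misclassifies at most $\varepsilon s$ adjacencies and $\varepsilon s/\beta^2$ unshielded triples once $n\beta^2\ge C_\varepsilon\log p$ (Theorem~\ref{thm:selection}). The errors need no moments. This order is necessary on regular graphs of degree at most $p^{1-\delta}$ (Theorem~\ref{thm:lower}).
\end{enumerate}

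\subsection{Organization}

Section~\ref{sec:method} describes the model and the posterior. Section~\ref{sec:theory} contains the lemmas and the theorems. Section~\ref{sec:example} gives an example in the proportional regime where strong faithfulness fails on a third of the edges. Section~\ref{sec:discussion} discusses the scope of the results.

% ============================================================
\section{The Model}\label{sec:method}

Let $G$ be a DAG on $\{1,\dots,p\}$ with $s$ edges. Degrees and distances refer to its skeleton, $\Delta$ is the maximum degree, and $\ch(j)$ is the set of children of $j$. Let $B_{jk}$ be the weight of the edge $k\to j$, and zero if there is no such edge. With $D=\mathrm{diag}(d_1,\dots,d_p)$, put
\begin{equation}\label{eq:model}
L=I-B,\qquad \Omega=L^\top D^{-1}L,\qquad y_i=\omega_i^{-1/2}x_i,\qquad x_1,\dots,x_n\stackrel{iid}{\sim}\mathcal N_p(0,\Omega^{-1}).
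\end{equation}
The latent scales $\omega_i$ are arbitrary positive random variables. Gaussian, Student-$t$ and Cauchy errors are special cases. We observe $Y=(y_1,\dots,y_n)$.

An \emph{unshielded triple} is a path $i-k-j$ whose ends are not adjacent. It is a \emph{collider} if $i\to k\leftarrow j$. The skeleton and the collider status of the unshielded triples determine the Markov equivalence class \citep{verma1990equivalence}. For a DAG $H$ with $|H|$ edges we use two losses:
\begin{itemize}
\item $\sk(H)$ is the number of pairs that are adjacent in exactly one of $G$ and $H$;
\item $\tri(H)$ is the number of unshielded triples of $G$ that are not unshielded triples of $H$ with the same collider status.
\end{itemize}

\subsection{Prior}

Let $g$ and $g_0$ be fixed densities, bounded away from zero on compact subsets of $\mathbb R$ and of $(0,\infty)$ respectively. The horseshoe and the inverse-gamma densities qualify. For a DAG $H$ with weights $b'$, variances $d'$ and precision matrix $\Omega'$, the prior density is proportional to
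\begin{equation}\label{eq:prior}
w(H)\,e^{-\lambda|H|}\prod_{e\in H}g(b'_e)\prod_{j=1}^p g_0(d'_j)\;\ind\{(2\kappa)^{-1}I\preceq\Omega'\preceq2\kappa I\}.
\end{equation}
Here $\lambda>0$ is the cost of an edge and $\kappa$ is the constant in (A2) below. The factor $w(H)\in[1/p!,1]$ is arbitrary. Taking it to be the fraction of orderings compatible with $H$ corresponds to a uniform prior on orderings.

\subsection{Joint posterior}

We integrate each latent scale against $d\omega/\omega$. Up to a factor free of $\Omega'$, the likelihood becomes
\begin{equation}\label{eq:lik}
\prod_{i=1}^n f_{\Omega'}(u_i),\qquad u_i=\frac{y_i}{|y_i|},\qquad f_{\Omega'}(u)=(\det\Omega')^{1/2}(u^\top\Omega'u)^{-p/2}.
\end{equation}
The function $f_{\Omega'}$ is the angular Gaussian density with respect to the uniform law on the sphere \citep{tyler1987statistical}. Since $u_i=x_i/|x_i|$, the likelihood is correctly specified whatever the scales are. We write $\Pi(\cdot\mid Y)$ for the posterior given by \eqref{eq:prior} and \eqref{eq:lik}.

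% ============================================================
\section{Asymptotic Results}\label{sec:theory}

\subsection{Assumptions and notation}\label{sec:assumptions}

We let $p\to\infty$. The graph, the variances and the scale $\beta>0$ are deterministic and may depend on $p$. The constants $K,\kappa>1$ are fixed.

\begin{itemize}
\item[\textbf{(A1)}] The weights are $b_e=\beta\xi_e$. The $\xi_e$ are independent and symmetric, have densities bounded by $K$, and satisfy $\E\exp(|\xi_e|/K)\le2$.
\item[\textbf{(A2)}] The event $\cE=\{\kappa^{-1}I\preceq\Omega\preceq\kappa I\}$ has probability tending to one, and $\Delta\beta^2\le K$.
\item[\textbf{(A3)}] We have $s\ge p/K$, and either (a) $s/p\to\infty$, or (b) the degrees are uniformly integrable:
\[
\lim_{k\to\infty}\limsup_{p\to\infty}\ \frac1s\sum_j\deg(j)\,\ind\{\deg(j)>k\}=0 .
\]
\item[\textbf{(A4)}] The sample size satisfies $n\le p^K$.
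\end{itemize}

Assumption (A1) covers normal and uniform weights, and weights uniform on $\pm[\beta,2\beta]$. The bound on $\Delta\beta^2$ is the scaling that a bounded spectrum requires. It does not confine us to weak dependence: $\|B\|_\op$ may be any constant, and the sum of the absolute weights at a node may diverge.

We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $S^2=s\beta^2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $\kappa$. On $\cE$ each $d_j$ lies in $[1/\kappa,\kappa]$. Dividing variable $j$ by $\sqrt{d_j}$ preserves the graph and changes only constants. We therefore take $D=I$ in the proofs of Lemmas~\ref{lem:single}--\ref{lem:envelope} and Theorems~\ref{thm:bulk} and~\ref{thm:stable}. Then $\Omega-I=-B^\top-L^\top B$, so
\begin{equation}\label{eq:rj}
|(\Omega-I)e_j|\le Cr_j\quad\text{on }\cE,\qquad\text{where } r_j^2=\sum_{e\ni j}b_e^2 .
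\end{equation}

\paragraph{Cholesky entries.}
For a node $j$ and a set $U\not\ni j$, let $z(j,U)$ be the vector with $z_j=1$, $z_U=-\Omega_{UU}^{-1}\Omega_{Uj}$ and zeros elsewhere. Put
\[
q(j,U)=\Omega\,z(j,U).
\]
This vector vanishes on $U$. Off $U$, it is column $j$ of the precision matrix obtained by marginalising over $U$. On $\cE$, the entry $|q_i(j,U)|$ for $i\notin U\cup\{j\}$ is within constant factors of the absolute partial correlation of $i$ and $j$ given the other nodes outside $U$.

Let $\nu(j,U)$ be $z(j,U)+q(j,U)$ with entry $j$ set to zero. Thus $\nu$ equals $z$ on $U$ and equals $q$ off $U\cup\{j\}$. For an ordering $\sigma$, let $U_j^\sigma$ be the set of nodes after $j$, and let $N^\sigma$ be the matrix with columns $\nu(j,U^\sigma_j)$. If $i$ precedes $j$, then $N^\sigma_{ij}$ is the modified Cholesky entry of the pair in the ordering $\sigma$, divided by the residual variance of $j$.

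\paragraph{Natural scales.}
For distinct $i,j\notin U$, define
\[
\Lambda_i(j,U)=\begin{cases}\beta,& i,j\text{ adjacent in }G,\\ \beta^2\sqrt m,&\text{otherwise.}\end{cases}
\]
Here $m$ counts the triples $i-k-j$ of $G$ that are colliders with $k\notin U$ or non-colliders with $k\in U$. Put $\Lambda^\sigma_{ij}=\Lambda_i(j,U^\sigma_j)$ if $i$ precedes $j$, and $\Lambda^\sigma_{ij}=0$ otherwise. For $U=U^\sigma_j$, the number $m$ counts the triples with ends $i,j$ whose collider status changes when the edges are oriented by $\sigma$. There are at most $s\Delta$ paths with two edges, so $\|\Lambda^\sigma\|_F^2\le(1+K)S^2$.

The \emph{deficit} of an ordering at level $\eta$ is
\[
\cD_\eta(\sigma)=\sum_{i,j}(\Lambda^\sigma_{ij})^2\,\ind\{|N^\sigma_{ij}|<\eta\Lambda^\sigma_{ij}\}.
\]
It charges $\beta^2$ for each true edge that nearly vanishes in the ordering $\sigma$. It charges $\beta^4$ for each wrongly oriented triple whose ends show too little dependence.

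\subsection{Supporting lemmas}

\begin{lemma}\label{lem:ball}
Let $x=(1,\xi)$ and $x'=(1,\xi')$, where $\xi$ and $\xi'$ are disjoint families of the variables in (A1). For a fixed vector $h\ne0$, a fixed matrix $A\ne0$ and $t>0$,
\[
\Pr(|h^\top x|\le t|h|)\le Ct^{2/3},\qquad \Pr(|x^\top Ax'|\le t\|A\|_F)\le Ct^{1/3}.
\]
\end{lemma}

\begin{proof}
We may assume $t\le1/8$ and $h=(h_0,h_1)$ with $|h|=1$. The density of $h_1^\top\xi$ is at most $\sqrt2K/|h_1|$ \citep[Theorem 1.2]{rudelson2015small}. This gives the first bound if $|h_1|\ge t^{1/3}$. Otherwise $|h_0|\ge3/4$, so the event forces $|h_1^\top\xi|\ge1/2$. By Chebyshev's inequality it then has probability at most $C|h_1|^2\le Ct^{2/3}$.

If $|Ax'|\le\sqrt t\,\|A\|_F$, the rows $h$ of $A$ with $|h^\top x'|\le\sqrt{2t}\,|h|$ carry at least half of $\|A\|_F^2$. By the first bound and Markov's inequality, this has probability at most $Ct^{1/3}$. On the complement, condition on $x'$ and apply the first bound to $h=Ax'$ at level $\sqrt t$.
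\end{proof}

The next lemma treats one conditioning set. It uses the fact that $\Omega$ is the Gram matrix of the columns of $L$, which are independent.

\begin{lemma}\label{lem:single}
Under (A1)--(A2), for all distinct $i,j\notin U$ and all $\eta>0$,
\[
\Pr\big(\cE,\ |q_i(j,U)|<\eta\Lambda_i(j,U)\big)\le C\eta^{1/6}.
\]
\end{lemma}

\begin{proof}
We begin with a geometric fact. Let $\tilde L$ be unit triangular in some ordering. Let $\tilde P$ project onto the orthogonal complement of a set of its columns that excludes column $k$. Row $k$ of $\tilde L^{-1}$ lies in the range of $\tilde P$ and has $k$th entry one. Hence
\begin{equation}\label{eq:diag}
\tilde P_{kk}\ge\|\tilde L^{-1}\|_\op^{-2}.
\end{equation}

Let $P$ project onto the orthogonal complement of the columns of $L$ indexed by $U$. Then $q_i(j,U)=(Le_i)^\top P(Le_j)$. Given $P$, this is a form as in Lemma~\ref{lem:ball} in the weights leaving $i$ and the weights leaving $j$. Its coefficient matrix has squared Frobenius norm
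\[
V^2=P_{ij}^2+\beta^2\sum_{k\in\ch(j)}P_{ik}^2+\beta^2\sum_{k\in\ch(i)}P_{kj}^2+\beta^4\sum_{k\in\ch(i),\,l\in\ch(j)}P_{kl}^2 .
\]
Write $\Lambda=\Lambda_i(j,U)$, and assume $\Lambda>0$. It suffices to prove
\begin{equation}\label{eq:V}
\Pr(\cE,\ V<t\Lambda)\le Ct^{1/3},
\end{equation}
because \eqref{eq:V} and Lemma~\ref{lem:ball}, both with $t=\sqrt\eta$, give the claim.

If $i\to j$, then $V\ge\beta P_{jj}\ge\beta/\kappa$ on $\cE$ by \eqref{eq:diag}, and \eqref{eq:V} follows. The case $j\to i$ is symmetric. Now let $i$ and $j$ be non-adjacent. At least $m/4$ of the triples counted by $m$ share one of the four possible orientations.

\emph{Common children.} If these triples are $i\to k\leftarrow j$ with $k\notin U$, the terms $P_{kk}$ give $V\ge\Lambda/(2\kappa)$ on $\cE$.

For the other orientations, put $J=\{i,j\}$, and let $L_0$ be $L$ without the rows and columns in $J$. With $X=L^{-1}$ we have
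\[
L_0^{-1}=X_{J^cJ^c}-X_{J^cJ}X_{JJ}^{-1}X_{JJ^c}.
\]
The $2\times2$ matrix $X_{JJ}$ is unit triangular, so $\|L_0^{-1}\|_\op\le C$ on $\cE$. Define
\[
R=L_{J^cU},\quad \Gamma=(R^\top R)^{-1},\quad M=\Gamma R^\top,\quad a=B_{JU},\quad T=I_2+a\Gamma a^\top .
\]
All five matrices have bounded operator norm on $\cE$. The rows $a_i,a_j$ of $a$ are independent of each other and of $R$. The Woodbury identity gives
\begin{equation}\label{eq:wood}
P_{JJ}=T^{-1},\qquad P_{JJ^c}=P_{JJ}\,aM .
\end{equation}

\emph{Common parents.} Suppose the triples are $i\leftarrow k\to j$ with $k\in U$. On $\cE$,
\[
V\ge|P_{ij}|=\frac{|a_i\Gamma a_j^\top|}{\det T}\ge c\,|a_i\Gamma a_j^\top| .
\]
Also $\Gamma_{kk}\ge1/\kappa$ on $\cE$, so the coefficient matrix of this bilinear form has Frobenius norm at least $c\Lambda$. Lemma~\ref{lem:ball}, applied given $R$, yields \eqref{eq:V}.

\emph{Mediators.} By symmetry it remains to treat $j\to k\to i$ with $k\in U$. Let $R_k$ be column $k$ of $R$, and let $P'$ project onto the orthogonal complement of the other columns. Then
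\[
M_{kk}=\frac{e_k^\top P'R_k}{|P'R_k|^2}.
\]
Given $P'$, the numerator is affine in the weights leaving $k$, with constant term $P'_{kk}$. On $\cE$ this term is at least $c$, by \eqref{eq:diag} for $L_0$, and the denominator is at most $\kappa$. Lemma~\ref{lem:ball} gives $\Pr(\cE,|M_{kk}|\le\sqrt t)\le Ct^{1/3}$.

Given $R$, the entry $(a_iM)_k$ is linear in the variables $\xi_e$ entering $i$, and one of its coefficients is $\beta M_{kk}$. A second use of the lemma gives $\Pr(\cE,|(a_iM)_k|\le t\beta)\le Ct^{1/3}$. By Markov's inequality, on $\cE$ and outside an event of probability $Ct^{1/3}$, at least half of the mediators have $|(a_iM)_k|>t\beta$. In that case
\[
\beta\,|(a_iM)_{\ch(j)}|\ge t\Lambda/\sqrt8 .
\]
Finally, \eqref{eq:wood} gives $P_{ii}(a_iM)_k=P_{ik}-P_{ij}(a_jM)_k$. On $\cE$ we have $P_{ii}\ge1/\kappa$ and $\beta|a_jM|\le C$, so the left side of the last display is at most $CV$. This proves \eqref{eq:V}.
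\end{proof}

We next record how $N^\sigma$ changes with the matrix and with the ordering. Part (iii) is the polynomial approximation argument of \citet{demko1984decay}.

\begin{lemma}\label{lem:det}
Let $\Omega$ and $\Omega'$ have spectra in $[1/\kappa,\kappa]$, and put $\theta=1-\kappa^{-2}$.
\begin{itemize}
\item[(i)] For every ordering $\sigma$, $\|N^\sigma(\Omega)-N^\sigma(\Omega')\|_F\le C\|\Omega-\Omega'\|_F$.
\item[(ii)] For all $U,U'\not\ni j$, $|\nu(j,U)-\nu(j,U')|\le C\,|\nu(j,U')_{U\triangle U'}|$.
\item[(iii)] For every integer $t\ge1$ there is a vector $\nu^{(t)}(j,U)$ with $|\nu(j,U)-\nu^{(t)}(j,U)|\le C\theta^tr_j$. Its $k$th entry is a sum over walks from $j$ to $k$ of lengths $1,\dots,2t+2$. Each term is the product of the weights on the walk times a deterministic coefficient bounded by a constant $C_t$. The vector depends on $U$ only through the nodes within distance $2t$ of $j$.
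\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $Z$ and $Z'$ have columns $z(j,U_j^\sigma)$, computed from $\Omega$ and $\Omega'$. The matrix $Z'^\top\Omega'Z'$ is diagonal with entries at most $\kappa$, so $\|Z'\|_\op\le\kappa$. The difference $z-z'$ of the $j$th columns is supported on $U=U_j^\sigma$ and satisfies
\[
\Omega_{UU}(z-z')_U=((\Omega'-\Omega)z')_U .
\]
Hence $\|Z-Z'\|_F\le\kappa\|(\Omega'-\Omega)Z'\|_F\le\kappa^2\|\Omega-\Omega'\|_F$. The identity $\Omega Z-\Omega'Z'=\Omega(Z-Z')+(\Omega-\Omega')Z'$ completes the proof.

(ii) Let $z,q$ correspond to $U$ and $z',q'$ to $U'$, and put $h=z-z'$. This vector is supported on $U\cup U'$, so
\[
h^\top\Omega h=h^\top q-h^\top q'=-\sum_{k\in U'\setminus U}z'_kq_k-\sum_{k\in U\setminus U'}h_kq'_k .
\]
On $U'$ we have $q_k=(\Omega h)_k$. It follows that $|h|/\kappa\le\kappa|z'_{U'\setminus U}|+|q'_{U\setminus U'}|$. The difference of the two vectors $\nu$ has norm at most $(1+\kappa)|h|$.

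(iii) In the definition of $z$, replace $\Omega_{UU}^{-1}$ by $\kappa^{-1}\sum_{r=0}^{t-1}(I-\Omega_{UU}/\kappa)^r$, and define $\nu^{(t)}$ accordingly. The change in $z$ has norm at most $\kappa\theta^t|\Omega_{Uj}|$, and \eqref{eq:rj} applies. The other statements follow by expanding $\Omega=I-B-B^\top+B^\top B$.
\end{proof}

By part (ii), two orderings give similar matrices if they agree on the pairs that carry most of the mass of one of the matrices. The following lemma shows that these pairs can be identified in advance, without knowing the ordering or the weights. Absolute values and positive parts of matrices are taken entrywise.

\begin{lemma}\label{lem:envelope}
Assume (A1)--(A2). For every $\delta>0$ there is a deterministic nonnegative matrix $W$ with $\|W\|_F^2\le C_\delta S^2$ such that, for every ordering $\sigma$,
\[
\E\big[\ind_\cE\,\|(|N^\sigma|-W)_+\|_F^2\big]\le\delta S^2 .
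\]
\end{lemma}

\begin{proof}
Let $A$ be the symmetric matrix that carries $\beta$ times an independent random sign on each edge of the skeleton. For an integer $t\ge1$ put $v_{kj}^2=\sum_{r=1}^{2t+2}\E(A^r)_{kj}^2$.

A closed walk of length $2r$ contributes to $\E\,\mathrm{tr}A^{2r}$ only if it uses each edge an even number of times. Its edges then form a connected graph with at most $r$ edges, so there are at most $C_rs\Delta^{r-1}$ such walks. Since $\Delta\beta^2\le K$,
\[
\sum_{k,j}v_{kj}^2=\sum_{r=1}^{2t+2}\E\,\mathrm{tr}A^{2r}\le C_tS^2 .
\]

Let $f=\nu^{(t)}_k(j,U)$. A monomial of degree $r$ in the weights has mean zero if some exponent is odd. Otherwise its mean lies in $[0,C_r\beta^r]$, and the same monomial in the entries of $A$ has mean $\beta^r$. Expanding and comparing term by term gives
\[
\E f^4\le C_t\,\E\Big(\sum_{r=1}^{2t+2}(A^r)_{kj}\Big)^4\le C_t'v_{kj}^4 .
\]
The last step uses the inequality $\E X^4\le9^r(\E X^2)^2$ for a polynomial $X$ of degree $r$ in independent signs \citep{bonami1970}. The bound does not depend on $U$. For $a>0$ it implies $\E(|f|-av_{kj})_+^2\le C_t'v_{kj}^2/a^2$.

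Take $W_{kj}=av_{kj}$. By Lemma~\ref{lem:det}(iii) and $\E\sum_jr_j^2\le CS^2$, the expectation in the statement is at most $(C\theta^{2t}+C_t''/a^2)S^2$. Choose $t$ and then $a$.
\end{proof}

The last lemma controls the likelihood. For $\Omega'$ in the support of the prior, put
\[
\bar\Omega'=\Big(\frac{\det\Omega}{\det\Omega'}\Big)^{1/p}\Omega',\qquad \ell(\Omega')=\|\bar\Omega'-\Omega\|_F^2 .
\]
On $\cE$ the spectrum of $\bar\Omega'$ lies in $[1/(4\kappa^3),4\kappa^3]$. Also $f_{\bar\Omega'}=f_{\Omega'}$.

\begin{lemma}\label{lem:lik}
Assume (A4) and fix weights in $\cE$. With probability tending to one, uniformly in these weights, every $(H,\Omega')$ in the support of the prior satisfies
\[
\sum_{i=1}^n\log\frac{f_{\Omega'}(u_i)}{f_\Omega(u_i)}\le-cn\,\ell(\Omega')+C(p+|H|)\log p .
\]
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_p$ be the logarithms of the eigenvalues of $\Omega^{-1}\bar\Omega'$. They are bounded and sum to zero, and $\sum a_k^2\ge c\,\ell(\Omega')$. Put $\varphi(x)=\log\cosh(x/2)$. The Hellinger affinity of the centred normal laws with precision matrices $\Omega$ and $e^x\bar\Omega'$ can be computed by diagonalisation or in polar coordinates. This gives
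\[
\exp\Big\{-\frac12\sum_k\varphi(x+a_k)\Big\}=\int\sqrt{f_\Omega f_{\Omega'}}\,\exp\Big\{-\frac p2\varphi\Big(x+\log\frac{u^\top\bar\Omega'u}{u^\top\Omega u}\Big)\Big\}\,du .
\]
Integrate over $x\in\mathbb R$. If $X$ has density proportional to $e^{-p\varphi/2}$, we obtain
\[
\int\sqrt{f_\Omega f_{\Omega'}}\,du=\E\exp\Big\{-\frac12\sum_k[\varphi(X+a_k)-\varphi(X)]\Big\}.
\]
By convexity the sum is nonnegative, and it is at least $c\sum a_k^2$ when $|X|\le1$. For large $p$ we have $\Pr(|X|>1)\le e^{-c_1p}$ with an absolute constant $c_1>0$. Since $\ell(\Omega')\le Cp$, the affinity is at most $e^{-c\ell(\Omega')}(1+e^{-c_1p/2})$ after decreasing $c$. By (A4) and Markov's inequality, the log-likelihood ratio exceeds $-2cn\ell(\Omega')+t$ with probability at most $2e^{-t/2}$.

The parameters of $H$ range over a subset of a bounded cube of dimension $p+|H|$. On this set, the log-likelihood and $n\ell$ are Lipschitz with constant $p^C$, uniformly in the data. A net of size $p^{C(p+|H|)}$ therefore approximates both to within one. There are at most $p^{2h}$ DAGs with $h$ edges. A union bound with $t=C(p+|H|)\log p$ proves the lemma.
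\end{proof}

\subsection{Main theorems}

The first theorem is bulk faithfulness. The edges that nearly vanish may differ between orderings, but no single ordering loses many of them.

\begin{theorem}\label{thm:bulk}
Assume (A1), (A2) and $s/p\to\infty$. For every $\varepsilon>0$ there is $\eta=\eta(\varepsilon,K,\kappa)>0$ such that
\[
\Pr\Big(\max_\sigma\cD_\eta(\sigma)\le\varepsilon s\beta^2\Big)\longrightarrow1 .
\]
On this event, in every ordering $\sigma$, all but at most $\varepsilon s$ edges $\{i,j\}$ of $G$ satisfy $|N^\sigma_{ij}|\ge\eta\beta$, where $i$ is the earlier endpoint.
\end{theorem}

\begin{proof}
Define
\[
F_\sigma=\|(2\eta\Lambda^\sigma-|N^\sigma|)_+\|_F,\qquad T_\sigma=\|(|N^\sigma|-W)_+\|_F .
\]
Then $\cD_\eta(\sigma)\le F_\sigma^2/\eta^2$. Put $\rho=\eta\sqrt\varepsilon/C_*$, where $C_*=C_*(K,\kappa)$ is the constant at the end of step (iii). Lemma~\ref{lem:single} gives $\E[\ind_\cE F_\sigma^2]\le C\eta^{2+1/6}S^2$. Fix $\eta\le1$ so small that this is at most $\rho^2S^2/8$. Take $W$ from Lemma~\ref{lem:envelope} with $\delta=\rho^2/8$.

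\emph{(i) An exponential bound for one ordering.} Let $\cE'=\cE\cap\{\sum_e\xi_e^4\le C_1s\}$, with $C_1$ so large that $\Pr(\cE')\to1$. By Markov's inequality, the compact set of weight vectors
\[
\mathcal A_\sigma=\cE'\cap\{F_\sigma\le\rho S,\ T_\sigma\le\rho S\}
\]
has probability at least $1/2$ for large $p$. Apply the bounded differences inequality \citep{mcdiarmid1989} to the Hamming distance from $\mathcal A_\sigma$. For $\alpha>0$, with probability at least $1-2e^{-\alpha^2s/2}$, the weights differ from some point of $\mathcal A_\sigma$ in at most $\alpha s$ coordinates.

Suppose this happens and $\cE'$ holds. Let $B'$ and $\Omega'$ correspond to that point. The Cauchy--Schwarz inequality gives $\|B-B'\|_F^2\le4\sqrt{C_1\alpha}\,S^2$, and $\|\Omega-\Omega'\|_F\le2\sqrt\kappa\,\|B-B'\|_F$. By Lemma~\ref{lem:det}(i), a sufficiently small fixed $\alpha$ therefore gives
\begin{equation}\label{eq:one}
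\Pr\big(\cE',\ \max(F_\sigma,T_\sigma)>2\rho S\big)\le2e^{-\alpha^2s/2}.
\end{equation}

\emph{(ii) A small net of orderings.} Let $n_{kj}$ be the number of common neighbours of $k$ and $j$. Define a measure on ordered pairs of distinct nodes by
\[
\mu(k,j)=W_{kj}^2+\beta^2\,\ind\{k,j\text{ adjacent}\}+\beta^4n_{kj}.
\]
Its total mass is at most $C_\rho S^2$. Identify $\sigma$ with the set $\{(k,j):k\in U_j^\sigma\}$. This set has the form $\{(k,j):v^\top(e_k-e_j)>0\}$ for some $v\in\mathbb R^p$. The class of these sets thus has VC dimension at most $p$.

Under any probability measure, a class of VC dimension at most $p$ has a $\delta$-net of size at most $e(p+1)(2e/\delta)^p$ for the measure of the symmetric difference \citep{haussler1995}. Hence there is a deterministic set $\mathcal N$ of at most $e^{C'_\rho p}$ orderings with the following property. For each $\sigma$ there is $\sigma'\in\mathcal N$ such that the set $\mathcal R$ of pairs ordered differently by $\sigma$ and $\sigma'$ has $\mu(\mathcal R)\le\rho^2S^2$.

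Since $s/p\to\infty$, we can take a union bound in \eqref{eq:one}. With probability tending to one, $\cE'$ holds and $\max(F_{\sigma'},T_{\sigma'})\le2\rho S$ for all $\sigma'\in\mathcal N$.

\emph{(iii) All orderings.} Work on this event, and take $\sigma$, $\sigma'$ and $\mathcal R$ as above. By Lemma~\ref{lem:det}(ii),
\[
\|N^\sigma-N^{\sigma'}\|_F\le C\Big(\sum_{(k,j)\in\mathcal R}(N^{\sigma'}_{kj})^2\Big)^{1/2}\le C\big(T_{\sigma'}+\mu(\mathcal R)^{1/2}\big)\le3C\rho S .
\]
Pairs in $\mathcal R$ contribute at most $\mu(\mathcal R)$ to $\|\Lambda^\sigma-\Lambda^{\sigma'}\|_F^2$. A non-adjacent pair outside $\mathcal R$, with counts $m$ and $m'$, contributes at most $\beta^4|m-m'|$. A triple changes status only if one of its edges is reversed, and each edge lies in at most $2\Delta$ triples. Therefore $\|\Lambda^\sigma-\Lambda^{\sigma'}\|_F^2\le(1+2K)\mu(\mathcal R)$. It follows that
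\[
F_\sigma\le F_{\sigma'}+\|N^\sigma-N^{\sigma'}\|_F+2\|\Lambda^\sigma-\Lambda^{\sigma'}\|_F\le C_*\rho S,
\]
where $C_*$ depends only on $K$ and $\kappa$. Hence $\cD_\eta(\sigma)\le\varepsilon S^2$.
\end{proof}

If a law is faithful to $G$ and Markov to $H$, then $H$ contains the skeleton of $G$, and the two graphs agree on their common unshielded triples. This classical fact underlies the sparsest permutation method \citep{raskutti2018learning}. The next theorem shows that it survives approximation, with a tolerance that does not depend on the dimension.

Let $\mathrm{miss}(H)$ count the adjacencies of $G$ that are absent from $H$. Let $\mathrm{col}(H)$ count the triples that are unshielded triples of both graphs and colliders in exactly one.

\begin{theorem}\label{thm:stable}
Assume (A1)--(A3). For all $\varepsilon>0$ and $\kappa'>1$ there is $\gamma>0$, independent of $p$, such that the following holds with probability at least $1-\varepsilon-o(1)$. Let $H$ be any DAG with at most $2s$ edges, and let $\Omega'$ be the precision matrix of any linear model on $H$, with spectrum in $[1/\kappa',\kappa']$. If $\|\Omega'-\Omega\|_F^2\le\gamma s\beta^2$, then
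\[
\mathrm{miss}(H)+\beta^2\,\mathrm{col}(H)\le\varepsilon s .
\]
\end{theorem}

\begin{proof}
In this proof constants may also depend on $\kappa'$. Let $\sigma$ be a topological ordering of $H$. Let $\mathcal P$ be the set of pairs $(i,j)$, with $i$ before $j$, that are not adjacent in $H$. The matrix $N^\sigma(\Omega')$ vanishes on $\mathcal P$. By Lemma~\ref{lem:det}(i), on $\cE$,
\begin{equation}\label{eq:fit}
\sum_{(i,j)\in\mathcal P}(N^\sigma_{ij})^2\le C\gamma S^2 .
\end{equation}
By the definition of $\Lambda^\sigma$, it is enough to show that $\sum_{\mathcal P}(\Lambda^\sigma_{ij})^2\le\varepsilon S^2$. For every $\eta>0$, \eqref{eq:fit} gives
\begin{equation}\label{eq:split}
\sum_{(i,j)\in\mathcal P}(\Lambda^\sigma_{ij})^2\le\cD_\eta(\sigma)+C\gamma S^2/\eta^2 .
\end{equation}
Under (A3)(a), the result follows from \eqref{eq:split} and Theorem~\ref{thm:bulk}. Under (A3)(b) we compare $\beta$ with a constant $\beta_0\le1$, chosen in the first case below, and use the smaller of the two resulting values of $\gamma$.

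\emph{Case 1: $\beta\le\beta_0$.} Given $\delta>0$, choose $k$ so that the degrees exceeding $k$ sum to at most $\delta s$ for large $p$. Non-adjacent pairs contribute at most
\[
\frac{\beta^4}{2}\sum_j\deg(j)^2\le(k\beta_0^2+K\delta)S^2
\]
to any deficit. Edges at a node of degree above $k$ contribute at most $\delta S^2$.

Let $e=\{i,j\}$ be any other edge. On $\cE$, by \eqref{eq:rj}, every $U$ satisfies
\[
|q_i(j,U)+b_e|=|(B^\top B)_{ij}-\Omega_{iU}\Omega_{UU}^{-1}\Omega_{Uj}|\le Cr_ir_j .
\]
Since $\E r_ir_j\le Ck\beta^2$,
\[
\Pr\big(\cE,\ \min_U|q_i(j,U)|<\eta\beta\big)\le4K\eta+Ck\beta_0/\eta .
\]
Choose $\delta,k,\eta,\beta_0$ in this order so that $\E[\ind_\cE\max_\sigma\cD_\eta(\sigma)]\le\varepsilon^2S^2/2$. Markov's inequality and \eqref{eq:split} finish this case.

\emph{Case 2: $\beta>\beta_0$.} Now $\Delta\le\Delta_0=\lceil K/\beta_0^2\rceil$, and every positive $\Lambda_i(j,U)$ is at least $\beta_0^2$. Call a node $j$ \emph{$(h,\eta)$-regular} if
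\[
|q_i(j,U)|\ge\eta\Lambda_i(j,U)\quad\text{whenever } i\ne j,\ \ i,j\notin U\ \text{ and }\ |U^c|\le h .
\]
We claim that for all $h$ and $\delta>0$ there is $\eta>0$ with $\Pr(\cE,\ j\text{ is not }(h,\eta)\text{-regular})\le\delta$ for every $j$.

To prove this, define radii $2=R_1<\dots<R_{h+1}$ and levels $\eta_1,\dots,\eta_h$ recursively. Given $R_a$, there are boundedly many pairs $(i,U')$ such that $i,j\notin U'$ and all nodes outside $U'$ lie within distance $R_a$ of $j$. By Lemma~\ref{lem:single}, we can choose $\eta_a$ so that all these pairs satisfy $|q_i(j,U')|\ge2\eta_a\Lambda_i(j,U')$ on $\cE$, outside an event of probability $\delta/h$. On $\cE$ we have $r_j\le C$. By Lemma~\ref{lem:det}(iii), we can thus choose $R_{a+1}$ so that $|\nu(j,U)-\nu(j,U')|\le\eta_a\beta_0^2$ whenever $U$ and $U'$ agree within distance $R_{a+1}$ of $j$.

If $j\notin U$ and $|U^c|\le h$, then for some $a\le h$ no node of $U^c$ has distance in $(R_a,R_{a+1}]$ from $j$. Form $U'$ by adding to $U$ all nodes at distance greater than $R_a$. A positive $\Lambda_i(j,U)$ is unchanged, because it involves only nodes within distance two of $j$. Hence $|q_i(j,U)|\ge\eta_a\Lambda_i(j,U)$. The claim follows with $\eta=\min_a\eta_a$.

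Fix $k$, and apply the claim with $h=k+1+\Delta_0+\Delta_0^2$. Put $t_j^2=\sum_{i:(i,j)\in\mathcal P}(N^\sigma_{ij})^2$. Call $j$ \emph{good} if it is $(h,\eta)$-regular, has at most $k$ parents in $H$, and has $t_j^2\le\sqrt\gamma$. With probability at least $1-\varepsilon-o(1)$, the event $\cE$ holds and at most $\delta p/\varepsilon$ nodes are not regular. This event does not depend on $H$. On it, by \eqref{eq:fit}, the number of nodes that are not good is at most
\begin{equation}\label{eq:bad}
\delta p/\varepsilon+2s/k+C\sqrt\gamma\,S^2 .
\end{equation}

Let $j$ be good. Let the complement of $U$ consist of $j$, its parents in $H$, and its predecessors within distance two in $G$. Then $|U^c|\le h$, and Lemma~\ref{lem:det}(ii) gives $|\nu(j,U)-\nu(j,U_j^\sigma)|\le Ct_j$. If $(i,j)\in\mathcal P$ and $\Lambda^\sigma_{ij}>0$, then $i\notin U$ and $\Lambda_i(j,U)=\Lambda^\sigma_{ij}$. Hence
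\[
\eta\beta_0^2\le|q_i(j,U)|\le C\gamma^{1/4},
\]
which is impossible for small $\gamma$. So good nodes contribute nothing to $\sum_{\mathcal P}(\Lambda^\sigma_{ij})^2$.

Any other node contributes at most $\Delta\beta^2+\Delta^2\beta^4\le K+K^2$. Since $p\le Ks\le KS^2/\beta_0^2$, the bound \eqref{eq:bad} gives the result if we choose $k$ and $\delta$ first, and $\gamma$ last.
\end{proof}

We now turn to selection by the posterior. The contraction step uses the standard comparison of prior mass and entropy \citep{ghosal2007convergence}. Theorem~\ref{thm:stable} converts it into a statement about the graph.

\begin{theorem}\label{thm:selection}
Assume (A1)--(A4). For every $\varepsilon>0$ there is a constant $A$, independent of $p$ and of the latent scales, such that $A\log p\le\lambda\le n\beta^2/A$ implies
\[
\limsup_{p\to\infty}\ \E\,\Pi\big(\sk(H)>\varepsilon s\ \text{ or }\ \tri(H)>\varepsilon s/\beta^2\ \big|\ Y\big)\le\varepsilon .
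\]
The expectation is over the weights and the data. If $\lambda/\log p\to\infty$ and $n\beta^2/\lambda\to\infty$, the expectation tends to zero for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Constants may now depend on $g$ and $g_0$. Fix weights in $\cE$. Consider the parameters on $G$ that lie within $p^{-C}$ of the true ones in each coordinate. For large $C$ they belong to the support of the prior and have likelihood ratio at least $e^{-1}$. Since $p\le Ks$, their mass under \eqref{eq:prior} is at least $\exp(-\lambda s-Cs\log p)$. The total mass of the DAGs with $h$ edges is at most $p^{2h}e^{-\lambda h}$. On the event of Lemma~\ref{lem:lik}, therefore,
\begin{equation}\label{eq:post}
\Pi\big(|H|=h,\ \ell(\Omega')\ge r\mid Y\big)\le\exp\{-\lambda(h-s)+C_2(h+s)\log p-cnr\}.
\end{equation}

Let $\delta=\min(\varepsilon,1)/(4K+1)$. Take $\gamma$ from Theorem~\ref{thm:stable}, with $\delta$ in place of $\varepsilon$ and $\kappa'=4\kappa^3$. If $h>(1+\delta)s$ and $A\ge2C_2(1+2/\delta)$, then \eqref{eq:post} with $r=0$ is at most $e^{-\lambda(h-s)/2}$. If $h\le2s$ and $r=\gamma S^2$, the exponent in \eqref{eq:post} is at most
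\[
\lambda s\,(1+3C_2/A-c\gamma A),
\]
which is below $-\lambda s$ for large $A$. Summing over $h$, we find that the posterior concentrates on
\[
\{|H|\le(1+\delta)s,\ \ell(\Omega')\le\gamma S^2\}.
\]

The matrix $\bar\Omega'$ is also the precision matrix of a model on $H$. On the event of Theorem~\ref{thm:stable}, every $H$ in the last set thus has $\mathrm{miss}(H)\le\delta s$ and $\mathrm{col}(H)\le\delta s/\beta^2$. Its number of false adjacencies is $|H|-s+\mathrm{miss}(H)\le2\delta s$, so $\sk(H)\le3\delta s\le\varepsilon s$. A missing edge destroys at most $2\Delta$ triples of $G$, and a false edge shields at most $\Delta$. Hence
\[
\tri(H)\le4\Delta\delta s+\delta s/\beta^2\le\varepsilon s/\beta^2 .
\]
The exceptional events have total probability at most $\delta+o(1)$. The last statement follows by applying the first with arbitrarily small values of $\varepsilon$.
\end{proof}

\begin{remark}
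The choice $\lambda=A\log p$ requires no knowledge of $\beta$, and works whenever $\beta\ge A\sqrt{(\log p)/n}$. To read the bound on triples, note that a graph of average degree $\bar d$ has at least $s(\bar d-1)$ paths with two edges. If $(\bar d-1)\beta^2$ is bounded below, the wrong triples form a fraction $O(\varepsilon)$ of these paths. For much weaker weights, that part of the conclusion can be vacuous.
\end{remark}

The order of the sample size cannot be improved in general. The proof is a standard entropy argument.

\begin{theorem}\label{thm:lower}
Let $p=2dk$ with $k\ge2$, and $s=pd/2$. Let $D=I$, let the errors be Gaussian, and let the $\xi_e$ be identically distributed with unit variance. Suppose that $n\beta^2\le\log k$. For every estimator $\widehat H$, even one that is told the ordering, some $d$-regular bipartite DAG with $s$ edges has
\[
\E\,\sk(\widehat H)\ge\Big(\frac12-\frac2{\log k}\Big)s .
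\]
\end{theorem}

\begin{proof}
Split the nodes into $d$ groups of sources and $d$ groups of sinks, each of size $k$. Join each source group to each sink group by an independent uniform perfect matching. All these graphs share an ordering. The random graph has entropy $d^2\log k!\ge s(\log k-1)$.

Since $B^2=0$, the Kullback--Leibler divergence of one observation from $\mathcal N_p(0,I)$ is $\|B\|_F^2/2$. The mutual information between the graph and the data is therefore at most $ns\beta^2/2\le(s\log k)/2$.

Suppose that $\widehat H$ makes $as$ errors on average among the $sk$ source--sink pairs. By subadditivity and concavity of entropy, the conditional entropy of the graph given $\widehat H$ is at most $as\log(ek/a)\le s(a\log k+1)$. Hence $\frac12\log k-1\le a\log k+1$.
\end{proof}

\begin{remark}\label{rem:norm}
For uniform $\xi_e$, we have $\|B\|_\op\le C\beta(\sqrt\Delta+\sqrt{\log p})$ with probability tending to one \citep{bandeira2016sharp}, and always $\|B\|_\op\le C\beta\Delta$. The graphs in Theorem~\ref{thm:lower} have $L^{-1}=I+B$. They thus satisfy (A1)--(A3) when $d\beta^2=O(1)$ and $d$ is bounded or at least $\log p$. If also $d\le p^{1-\delta}$, the upper and lower bounds on $n$ agree up to a constant factor.
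\end{remark}

% ============================================================
\section{An Example in the Proportional Regime}\label{sec:example}

Let $G$ be a disjoint union of blocks. Each block has three layers of $d$ nodes, with every edge from an earlier layer to a later one. Let $D=I$ and $\beta^2=1/d$, and let the $\xi_e$ be uniform on $[-\sqrt3,\sqrt3]$. Suppose that $d/\log p\to\infty$. Since $L^{-1}=I+B+B^2$, Remark~\ref{rem:norm} shows that (A1)--(A3) hold.

Theorem~\ref{thm:selection} applies with $n=\lceil A^2d\log p\rceil$. Taking $d$ proportional to $p/\log p$ puts us in the proportional regime, with order $p^2/\log p$ edges.

Now take an edge $i\to j$ from the first layer to the second. Let $T$ be a subset of the third layer of the block, and let $U$ be the rest of that layer. The nodes of $U$ are sinks, so
\[
q_i(j,U)=-B_{ji}+\sum_{k\in T}B_{ki}B_{kj}.
\]
By Hoeffding's inequality and a union bound, with probability tending to one the following holds for all such edges. The positive products $B_{ki}B_{kj}$ in the third layer sum to at least a positive constant, and the negative ones sum to at most a negative constant. Each product has size at most $3\beta^2$, and $B_{ji}=O(\beta)$. Adding products of the appropriate sign one at a time gives a set $T$ with
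\[
|q_i(j,U)|\le3\beta^2=o(n^{-1/2}).
\]

Thus a third of all edges have a partial correlation below the sampling noise, and strong faithfulness fails at any useful level. The posterior nevertheless recovers all but a fraction $\varepsilon$ of the skeleton. Different edges need different sets $T$, and by Theorem~\ref{thm:bulk} one ordering cannot supply suitable sets for many edges at once.

% ============================================================
\section{Discussion}\label{sec:discussion}

Under (A1)--(A4), approximate structure learning with unknown ordering is possible with order $\beta^{-2}\log p$ observations, for every scale mixture of normal errors. Near cancellations can be plentiful, but they affect only a small part of any sparse model that fits the data.

\subsection{Methodological contributions}

The proof rests on two observations. First, a marginal precision entry is a bilinear form in two independent columns of $L$, and acyclicity keeps the relevant coefficient away from zero. Second, although there are $p!$ orderings, only $e^{O(p)}$ of them matter at fixed accuracy. When the average degree diverges, this is negligible against the concentration provided by $s$ independent weights.

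Theorems~\ref{thm:bulk} and~\ref{thm:stable} do not involve the prior or the likelihood. They apply equally to other sparse, well-conditioned estimators with a sufficiently small Frobenius error.

\subsection{Limitations}

The results hold with high probability over the weights, and the triangle in Section~\ref{sec:intro} shows that they cannot hold for all weights. Recovery is approximate. In particular, we do not control the orientations that propagate from a few wrong triples. The constants are independent of the dimension, but the proofs make them very large.

Assumption (A3) excludes graphs with $o(p)$ edges. It also excludes graphs of bounded average degree in which hubs of unbounded degree carry a fixed share of the edges. The prior has a point mass at zero and a spectral truncation, so Theorem~\ref{thm:selection} does not cover the purely continuous prior of \citet{nazari2026bayesian}. We make no claim about the cost of sampling from the posterior.

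\subsection{Future directions}

It would be useful to extend Theorem~\ref{thm:stable} to hub-dominated graphs and to weights of very different scales. The sharp dependence of the error fraction on $n\beta^2/\log p$ is open. So is the question of whether a polynomial-time method can achieve the same guarantee on this class of graphs.

% ============================================================
\begin{thebibliography}{99}

\bibitem[Aragam et~al.(2015)]{aragam2015learning}
Aragam, B., Amini, A.~A., \& Zhou, Q. (2015). Learning directed acyclic graphs with penalized neighbourhood regression. arXiv:1511.08963.

\bibitem[Bandeira \& van Handel(2016)]{bandeira2016sharp}
Bandeira, A.~S., \& van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \textit{The Annals of Probability}, 44(4), 2479--2506.

\bibitem[Bonami(1970)]{bonami1970}
Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \textit{Annales de l'Institut Fourier}, 20(2), 335--402.

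\bibitem[Cao et~al.(2019)]{cao2019posterior}
Cao, X., Khare, K., \& Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. \textit{The Annals of Statistics}, 47(1), 319--348.

\bibitem[Demko et~al.(1984)]{demko1984decay}
Demko, S., Moss, W.~F., \& Smith, P.~W. (1984). Decay rates for inverses of band matrices. \textit{Mathematics of Computation}, 43, 491--499.

\bibitem[Gao et~al.(2022)]{gao2022optimal}
Gao, M., Tai, W.~M., \& Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.

\bibitem[Ghosal \& van der Vaart(2007)]{ghosal2007convergence}
Ghosal, S., \& van der Vaart, A.~W. (2007). Convergence rates of posterior distributions for non-i.i.d.\ observations. \textit{The Annals of Statistics}, 35(1), 192--223.

\bibitem[Haussler(1995)]{haussler1995}
Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \textit{Journal of Combinatorial Theory, Series A}, 69(2), 217--232.

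\bibitem[Kalisch \& B\"uhlmann(2007)]{kalisch2007estimating}
Kalisch, M., \& B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \textit{Journal of Machine Learning Research}, 8, 613--636.

\bibitem[Lin et~al.(2014)]{lin2014hypersurfaces}
Lin, S., Uhler, C., Sturmfels, B., \& B\"uhlmann, P. (2014). Hypersurfaces and their singularities in partial correlation testing. \textit{Foundations of Computational Mathematics}, 14, 1079--1116.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics}, pp.~148--188. Cambridge University Press.

\bibitem[Nazari \& Arashi(2026)]{nazari2026nonparanormal}
Nazari, S., \& Arashi, M. (2026). Nonparanormal Bayesian learning of directed acyclic graphs under gamma and inverse-gamma innovation priors: closed-form scores and informed sampling. arXiv:2609.13008.

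\bibitem[Nazari et~al.(2026)]{nazari2026bayesian}
Nazari, S., Arashi, M., \& Sadeghkhani, A. (2026). Bayesian DAG structure learning with simultaneous shrinkage covariance estimation under scale-mixture error distributions in the proportional high-dimensional regime. arXiv:2607.08428.

\bibitem[Raskutti \& Uhler(2018)]{raskutti2018learning}
Raskutti, G., \& Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. \textit{Stat}, 7, e183.

\bibitem[Rudelson \& Vershynin(2015)]{rudelson2015small}
Rudelson, M., \& Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \textit{International Mathematics Research Notices}, 2015(19), 9594--9617.

\bibitem[Spirtes et~al.(2000)]{spirtes2000causation}
Spirtes, P., Glymour, C., \& Scheines, R. (2000). \textit{Causation, Prediction, and Search}, 2nd edition. MIT Press.

\bibitem[Tyler(1987)]{tyler1987statistical}
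Tyler, D.~E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. \textit{Biometrika}, 74(3), 579--589.

\bibitem[Uhler et~al.(2013)]{uhler2013geometry}
Uhler, C., Raskutti, G., B\"uhlmann, P., \& Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. \textit{The Annals of Statistics}, 41(2), 436--463.

\bibitem[van de Geer \& B\"uhlmann(2013)]{vandegeer2013}
van de Geer, S., \& B\"uhlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. \textit{The Annals of Statistics}, 41(2), 536--567.

\bibitem[Verma \& Pearl(1990)]{verma1990equivalence}
Verma, T., \& Pearl, J. (1990). Equivalence and synthesis of causal models. In \textit{Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Zhou \& Chang(2023)]{zhou2023complexity}
Zhou, Q., \& Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. \textit{The Annals of Statistics}, 51(3), 1058--1085.

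\end{thebibliography}
\end{document}
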